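# ASYMPTOTIC GAUSSIANITY IN DIFFUSION AND FLOW MODELS VIA STABILITY OF MOMENT MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Posterior samplers built on diffusion and flow models often replace the law of the clean sample given a noisy state by a Gaussian. The main theorem of A²PS (Anonymous, 2026) justifies this step: at effective noise level $\rho$, the Gaussian with the exact conditional mean and covariance has relative error $\mathcal O(\rho^3)$. We give a simpler, self-contained proof. Moment matching fixes Gaussians and is locally Lipschitz, so it suffices to show that the conditional is close to *some* Gaussian. This follows by integrating one inequality obtained from Taylor's theorem. The argument needs only three local derivatives of the data density, and it controls the relative error on a ball of fixed radius. It also yields the posterior-mean and posterior-score guarantees of A²PS.

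## 1 INTRODUCTION

In a noisy inverse problem, an unknown signal $x_1\in\mathbb R^d$ is observed through

$$y=A(x_1)+\xi,\qquad \xi\sim\mathcal N(0,\Sigma_y). \tag{1}$$

A pretrained diffusion or flow model supplies a prior for $x_1$, but it operates on noisy states $x_t$. To use the measurement at time $t$, a sampler needs the *endpoint conditional* $p(x_1\mid x_t)$, which rarely has a closed form.

A common remedy is to approximate it by a Gaussian (Boys et al., 2024; Zhang et al., 2025). Anonymous (2026, Theorems 3.1 and D.2) shows that the Gaussian with the exact conditional moments is accurate to third order in the noise level. That proof expands both log-densities around the exact conditional mean and matches their linear, quadratic and constant terms. Since the exact moments are known only implicitly, each match takes its own argument. The argument also relies on derivative bounds for the noisy marginal.

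We show that none of these matches has to be checked. If the log-prior were quadratic, the conditional would be Gaussian and moment matching would return it unchanged. Replacing the log-prior by its quadratic Taylor polynomial is a third-order perturbation, and moment matching amplifies a small perturbation by at most a constant factor.

This paper makes the following contributions:

- We prove the full theorem from one integral estimate, without mollification bounds, integration by parts, or a sixth-order covariance expansion.
- The same proof weakens $C^\infty$ to $C^3$ and extends the density estimate from neighborhoods of radius $\mathcal O(\rho)$ to a fixed ball.
- We recover the posterior-mean and posterior-score rates by applying the theorem to two priors and subtracting.

## 2 PRELIMINARIES

We use the setting of Anonymous (2026, Appendix D.1) and one standard operation, moment matching.

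**Gaussian paths.** Let $x_t=a_tx_0+b_tx_1$, where $x_0\sim\mathcal N(\mu_0,\sigma_0^2I)$ is independent of $x_1\sim p_1$. The schedules are positive, with $a_t\to0$ and $b_t\to1$ as $t\to1$. For a state $x$, set

$$z\coloneqq\frac{x-a_t\mu_0}{b_t},\qquad \rho=\rho_t\coloneqq\frac{\sigma_0a_t}{b_t}.$$

Bayes' rule gives

$$p(x_1\mid x_t=x)\propto p_1(x_1)\exp\Big(-\frac{\|x_1-z\|^2}{2\rho^2}\Big). \tag{2}$$

We write $\mu_{1|t}$ and $\Sigma_{1|t}$ for the mean and covariance of this density. Both are functions of $x$.

**Regularity assumptions.** The probability density $p_1$ is positive and $C^3$ on an open set $U$. Outside $U$ it is arbitrary, and in particular it may be unbounded or have no moments. The point $z$ ranges over a compact set $K\subset U$. Fix $r>0$ such that the closed $r$-neighborhood of $K$ lies in $U$.

All estimates hold for sufficiently small $\rho$, uniformly in $z\in K$. Constants, written $C$ or $\mathcal O(\cdot)$, may depend on $d,p_1,K,r$ and may change from line to line.

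**Moment matching.** For $f\ge0$ with $0<\int(1+\|w\|^2)f(w)\,\mathrm dw<\infty$, let

$$M(f)=(M_0,M_1,M_2)\coloneqq\int(1,\,w,\,ww^\top)\,f(w)\,\mathrm dw .$$

The mass, mean and covariance of $f$ are $c_f=M_0$, $m_f=M_1/M_0$ and $S_f=M_2/M_0-m_fm_f^\top$. Define

$$G[f]\coloneqq c_f\,\mathcal N(\,\cdot\,;m_f,S_f).$$

Because the mass is matched too, $G[g]=g$ whenever $g$ is a positive multiple of a Gaussian density. We write $\phi$ for the standard Gaussian density, so $M(\phi)=(1,0,I)$.

## 3 ASYMPTOTIC ACCURACY FROM MOMENT MATCHING

(All proofs are in Appendix A.)

### 3.1 The Endpoint Conditional

**Theorem 3.1.** *The conditional covariance satisfies the exact identity*

$$\Sigma_{1|t}=\frac{\sigma_0^2a_t^2}{b_t}\,\frac{\partial\mu_{1|t}}{\partial x}. \tag{3}$$

*As $t\to1$,*

$$\mu_{1|t}=z+\rho^2\nabla\log p_1(z)+\mathcal O(\rho^4),\qquad \Sigma_{1|t}=\rho^2I+\mathcal O(\rho^4), \tag{4}$$

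*and, uniformly for $\|x_1-z\|\le r$,*

$$p(x_1\mid x_t=x)=\mathcal N(x_1;\mu_{1|t},\Sigma_{1|t})\big[1+\mathcal O(\rho^3+\|x_1-z\|^3)\big]. \tag{5}$$

*In particular, for each fixed $R$, the relative error is $\mathcal O(\rho^3)$ uniformly on the standardized neighborhood $\|\Sigma_{1|t}^{-1/2}(x_1-\mu_{1|t})\|\le R$.*

The last sentence, together with (3) and the covariance estimate in (4), is the theorem of Anonymous (2026).

The proof compares the rescaled conditional $f$ with the Gaussian $g$ obtained from the quadratic Taylor polynomial of $\log p_1$. It consists of the chain

$$f\;\overset{\text{Taylor}}{\approx}\;g\;=\;G[g]\;\overset{\text{stability}}{\approx}\;G[f].$$

### 3.2 The Posterior Score

Now fix a measurement $y$ from (1), with $\Sigma_y\succ0$ and $\xi$ independent of $(x_0,x_1)$. As in Anonymous (2026), assume that

$$V(u)\coloneqq\tfrac12\|A(u)-y\|^2_{\Sigma_y^{-1}}$$

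is $C^3$ on $U$. Constants may now also depend on $V$. A²PS estimates $\mu_{1|t,y}\coloneqq\mathbb E[x_1\mid x_t=x,y]$ by minimizing

$$J(u)\coloneqq V(u)+\tfrac12\|u-\mu_{1|t}\|^2_{\Sigma_{1|t}^{-1}}.$$

Its two remaining guarantees follow from the moment estimates (4).

**Proposition 3.2.** *For small $\rho$, the function $J$ has a global minimizer, and every global minimizer $\tilde\mu$ satisfies $\tilde\mu-\mu_{1|t,y}=\mathcal O(\rho^4)$.*

**Corollary 3.3.** *The estimator $\tilde s_{t|y}\coloneqq(b_t\tilde\mu-x+a_t\mu_0)/(\sigma_0^2a_t^2)$ satisfies*

$$\tilde s_{t|y}=\nabla_x\log p(x_t=x\mid y)+\mathcal O(\rho^2).$$

## 4 ADDITIONAL RELATED WORK

**Laplace approximation.** Replacing a log-density by a quadratic is Laplace's method. Schillings et al. (2020) and Helin & Kretschmann (2022) bound its error in Bayesian inverse problems. Our comparison of *unnormalized* densities in an integral norm follows that tradition, in particular Lemma 1 and Theorem 2 of Schillings et al. (2020). Their Gaussian is determined by the mode and the Hessian there, whereas Theorem 3.1 concerns the exact moments.

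**Moment matching.** The map $G$ is the projection used in expectation propagation (Minka, 2001). The closest precursor of Theorem 3.1 that we know is Theorem 1 of Dehaene & Barthelmé (2018). It shows that matching the moments of a narrow Gaussian times a smooth factor asymptotically recovers the Taylor coefficients of the log-factor. Akhtar et al. (2026) study covariance matching for diffusion models in path-space KL divergence. The principle that a stable projection is nearly as accurate as any element of its range is Lebesgue's lemma (DeVore & Lorentz, 1993). Our contribution is to apply this principle to $G$ in place of term-by-term matching. Appendix B compares the proofs.

**Denoising identities.** The score and covariance formulas for Gaussian denoising, including (3), are classical, and we reproduce their usual exponential-family derivation (Efron, 2011). The leading terms of the mean in (4) appear in Alain & Bengio (2014).

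## 5 DISCUSSION

**Sharpness.** In general no Gaussian improves the exponent 3. Fix $z$ and a unit vector $e$, and let $\gamma$ be any Gaussian density, possibly depending on $\rho$. By (2), the function $E=\log\big(p(\cdot\mid x_t=x)/\gamma\big)$ differs from $\log p_1$ by a quadratic. Third differences annihilate quadratics, so

$$E(z+3\rho e)-3E(z+2\rho e)+3E(z+\rho e)-E(z)=\rho^3\partial_e^3\log p_1(z)+o(\rho^3).$$

Hence $|E|\ge\frac18\rho^3|\partial_e^3\log p_1(z)|-o(\rho^3)$ at one of these four points.

**Scope.** Like the original theorem, ours is local, has dimension-dependent constants, and concerns exact conditional moments. It does not address learned scores or the mixing of Langevin dynamics.

## 6 CONCLUSION

Asymptotic Gaussianity of the endpoint conditional follows from Taylor's theorem and the stability of moment matching. One integral estimate controls the normalization, the mean and the covariance together. The guarantees for the posterior mean and score then follow by absorbing the likelihood into the prior.

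## A PROOFS FOR THE ENDPOINT CONDITIONAL

### A.1 Stability of Moment Matching

**Lemma A.1.** *Suppose $M(f)$ and $M(g)$ lie in a sufficiently small fixed ball around $(1,0,I)$, and let $\varepsilon=\|M(f)-M(g)\|$. Then $m_f-m_g$ and $S_f-S_g$ are $\mathcal O(\varepsilon)$, and*

$$|\log G[f](w)-\log G[g](w)|\le C\varepsilon\,(1+\|w\|^2)\qquad\text{for all }w.$$

*Proof.* The function

$$\log G[f](w)=\log c_f-\tfrac12\log\det(2\pi S_f)-\tfrac12(w-m_f)^\top S_f^{-1}(w-m_f)$$

is a quadratic polynomial in $w$. Its coefficients, like $m_f$ and $S_f$, are smooth functions of $M(f)$ near $(1,0,I)$, where $c_f=1$ and $S_f=I$. They are therefore Lipschitz on a small closed ball. □

### A.2 Proof of Theorem 3.1

**A nearby Gaussian.** Write $x_1=z+\rho w$, $h=\nabla\log p_1(z)$ and $H=\nabla^2\log p_1(z)$, and define

$$f(w)\coloneqq\phi(w)\,\frac{p_1(z+\rho w)}{p_1(z)},\qquad g(w)\coloneqq\phi(w)\exp\big(\rho\,h^\top w+\tfrac12\rho^2w^\top Hw\big).$$

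By (2), $f/c_f$ is the conditional density of $w$. Hence

$$\mu_{1|t}=z+\rho\,m_f,\qquad \Sigma_{1|t}=\rho^2S_f,\qquad \frac{p(x_1\mid x_t=x)}{\mathcal N(x_1;\mu_{1|t},\Sigma_{1|t})}=\frac{f(w)}{G[f](w)}. \tag{6}$$

The quantities $h$, $H$ and $1/p_1(z)$ are bounded on $K$. For small $\rho$, completing the square shows that $g$ is a multiple of a Gaussian density, with

$$S_g=(I-\rho^2H)^{-1}=I+\mathcal O(\rho^2),\qquad m_g=\rho S_gh=\rho h+\mathcal O(\rho^3). \tag{7}$$

Its mass tends to 1 because $g(0)=\phi(0)$. Thus $M(g)\to(1,0,I)$, and each absolute moment of $g$ stays bounded.

**The estimate.** Taylor's theorem for $\log p_1$ gives

$$|\log f(w)-\log g(w)|\le C\|\rho w\|^3\qquad\text{for }\|\rho w\|\le r. \tag{8}$$

It follows that

$$|f(w)-g(w)|\le C\|\rho w\|^3g(w)+C\|\rho w\|^{d+3}f(w)\qquad\text{for all }w\in\mathbb R^d. \tag{9}$$

Indeed, for $\|\rho w\|\le r$, use (8) and the bound $|e^a-1|\le C|a|$ for bounded $a$. For $\|\rho w\|>r$, use $|f-g|\le g+f$ and $1<\|\rho w\|/r$.

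Multiply (9) by $1+\|w\|^2$ and integrate. The first term contributes $\mathcal O(\rho^3)$, since the moments of $g$ are bounded. The function $(1+\|w\|^2)\|w\|^{d+3}\phi(w)$ is bounded, so the second term contributes at most

$$C\rho^{d+3}\int p_1(z+\rho w)\,\mathrm dw=C\rho^3 .$$

Therefore

$$M(f)-M(g)=\mathcal O(\rho^3). \tag{10}$$

**Matching moments.** Lemma A.1 now applies with $\varepsilon=\mathcal O(\rho^3)$. With (7), it gives $m_f=\rho h+\mathcal O(\rho^3)$ and $S_f=I+\mathcal O(\rho^2)$. By (6), this is (4).

Since $G[g]=g$, the lemma and (8) also give, for $\|\rho w\|\le r$,

$$\Big|\log\frac{f}{G[f]}\Big|\le\Big|\log\frac fg\Big|+\Big|\log\frac{G[g]}{G[f]}\Big|\le C\rho^3\big(\|w\|^3+1+\|w\|^2\big)\le C\big(\rho^3+\|x_1-z\|^3\big).$$

The right side is bounded, so exponentiating and using (6) proves (5). On a standardized neighborhood, (4) gives $\|x_1-z\|=\mathcal O(\rho)$, with a constant depending on $R$. The relative error there is thus $\mathcal O(\rho^3)$.

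**The exact identity.** Put $\theta=z/\rho^2$. The density (2) is the normalized integrand of

$$Z(\theta)=\int e^{\theta^\top u-\|u\|^2/(2\rho^2)}\,p_1(u)\,\mathrm du .$$

We may differentiate under the integral, because $p_1$ is integrable and each $\theta$-derivative of the exponential is bounded in $u$, locally uniformly in $\theta$. Hence

$$\mu_{1|t}=\frac{\nabla Z}{Z},\qquad \frac{\partial\mu_{1|t}}{\partial\theta}=\frac{\nabla^2Z}{Z}-\mu_{1|t}\mu_{1|t}^\top=\Sigma_{1|t}.$$

Since $x=a_t\mu_0+b_t\rho^2\theta$ and $b_t\rho^2=\sigma_0^2a_t^2/b_t$, this is (3). □

### A.3 Proofs of Proposition 3.2 and Corollary 3.3

*Proof of Proposition 3.2.* Conditioning on $y$ replaces $p_1$ in (2) by $p_1^y\propto p_1e^{-V}$. This can be normalized because $V\ge0$, and it is positive and $C^3$ on $U$. Apply (4) to both priors and subtract:

$$\mu_{1|t,y}=\mu_{1|t}-\rho^2\nabla V(z)+\mathcal O(\rho^4). \tag{11}$$

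We locate the minimizer as in Anonymous (2026, Appendix D.3). By (4) and $V\ge0$, we have $J(\mu_{1|t})\le C$ and $J(u)\ge\|u-\mu_{1|t}\|^2/(4\rho^2)$ for all $u$. So $J>J(\mu_{1|t})$ outside a closed ball of radius $\mathcal O(\rho)$ around $\mu_{1|t}$. For small $\rho$, this ball lies within distance $r$ of $z$, where $J$ is $C^3$. Global minimizers therefore exist, lie in the ball, and satisfy

$$\tilde\mu=\mu_{1|t}-\Sigma_{1|t}\nabla V(\tilde\mu).$$

By (4), $\tilde\mu=z+\mathcal O(\rho^2)$, so $\nabla V(\tilde\mu)=\nabla V(z)+\mathcal O(\rho^2)$. Substituting back gives $\tilde\mu=\mu_{1|t}-\rho^2\nabla V(z)+\mathcal O(\rho^4)$. Comparing with (11) finishes the proof. □

*Proof of Corollary 3.3.* As a function of $x$, the density $p(x_t=x\mid y)$ is proportional to $\int p_1^y(u)e^{-\|u-z\|^2/(2\rho^2)}\,\mathrm du$. Differentiating under the integral shows that its score is $(\mu_{1|t,y}-z)/(b_t\rho^2)$. The estimator equals $(\tilde\mu-z)/(b_t\rho^2)$. By Proposition 3.2 and $b_t\to1$, the difference is $\mathcal O(\rho^2)$. □

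## B MECHANISMS OF EXISTING PROOFS

**A²PS.** The table lists the asymptotic steps in Appendix D of Anonymous (2026) and what replaces each one here. Equation numbers in the middle column refer to that paper.

| Purpose | Original argument | Present argument |
|---|---|---|
| Size of the moments | Tweedie's formulas and derivative bounds for the log of the mollified prior, (22)–(23), (28)–(37) | Estimate (10) |
| Linear term | Expected-score identity and its expansion, (46)–(48), (52) | Estimate (10) |
| Quadratic term | Covariance expansion with remainder $\mathcal O(\rho^6)$, then inversion, (54)–(55) | Estimate (10) |
| Constant term | Tail bound and integration of the local expansion, (51), (53) | Estimate (10) |

Avoiding the expected-score identity also removes a technical difficulty. That identity reads $\mu_{1|t}-z=\rho^2\,\mathbb E[\nabla\log p_1(x_1)\mid x_t=x]$, and it need not hold exactly under local assumptions. For $p_1$ uniform on $[0,1]$ and $z=1/4$, its right side is zero and its left side is positive. The discrepancy is exponentially small, but using the identity requires an additional localization argument.

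For Proposition 3.2, the original proof compares the mode of a surrogate posterior with its mean, and then compares that mean with the true one. Equation (11) replaces both comparisons.

**Expectation propagation.** Dehaene & Barthelmé (2018) express the matched parameters as expectations under the tilted density and expand those expectations. Their main analysis uses the Brascamp–Lieb inequality and global conditions on log-derivatives up to order four. They also describe an extension to bounded, locally smooth factors. Appendix A.2 uses no functional inequality and allows an unbounded prior.

**General Laplace bounds.** Schillings et al. (2020) treat a general concentrating likelihood. They estimate near and far regions separately and obtain a Hellinger rate corresponding to $\mathcal O(\rho)$. In (2) the concentrating factor is exactly Gaussian, so only the prior leaves a Taylor remainder, which gives $\mathcal O(\rho^3)$. The power $d+3$ in (9) then handles the far region using only $\int p_1=1$.
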